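# Sparse Shifts Identify Superposed Concepts Without the Linear Representation Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shift autoencoders (Joshi et al., 2025) recover concepts up to permutation and scaling from unlabelled pairs of embeddings. Their guarantee needs the embeddings to be linear in the concepts and the concept directions to be linearly independent. We remove both requirements at once. The embedding may be an unknown nonlinear function of a superposition of arbitrarily many concepts, and the learner is a nonlinear autoencoder under the same expected $\ell_0$ constraint. For continuous shifts that can occur throughout the space, we prove that this problem is identifiable if and only if the underlying linear dictionary problem is. Superposition in fact helps. It eliminates the element-wise distortions that nonlinear disentanglement normally leaves, so that only permutation and scaling remain. When the supports are all sets of $s$ concepts, $s+1$ dimensions suffice for any number of concepts, and this is optimal. Finally, under boundedness conditions, loss $\varepsilon$ and excess sparsity $\eta$ give recovery error $O(\eta+\varepsilon^{1/3})$, and both exponents are sharp.

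## 1 Introduction

To interpret or steer a language model, one would like to recover the concepts behind its activations without labelling them. Joshi et al. (2025) showed that this is possible from pairs of inputs that differ in a few unknown concepts. Their sparse shift autoencoder (SSAE) reconstructs the difference of two embeddings from a sparse code. Their main result (their Proposition 2, here called the *SSAE theorem*) says that every optimal code is the true concept shift, up to permutation and scaling.

The theorem has two structural hypotheses. The first is the linear representation hypothesis (LRH). The second is that the varying concepts have independent directions, which excludes superposition. Earlier work relaxes them one at a time. Dictionary learning allows superposition but needs linear observations (Garfinkle & Hillar, 2019). Disentanglement from pairs allows nonlinear observations but needs them to be injective in the concepts, and with shifts of unknown size it leaves an arbitrary distortion of each concept (Locatello et al., 2020).

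In this paper, we drop both hypotheses and keep the conclusion of the SSAE theorem. The two lines of work cannot be applied in sequence to do this. No encoder can recover the concepts of a single embedding, and no dictionary can be fitted until the nonlinearity has been removed. We show that the sparsity budget itself removes the nonlinearity.

Our contributions are: 1) an exact criterion for sparse shifts to determine the nonlinearity up to an affine map, for a dictionary of any width (Proposition 1); 2) a necessary and sufficient condition for identifying individual concepts, which contains the SSAE theorem as a special case (Proposition 2); 3) a stability bound with optimal exponents, which also covers finite noisy samples and an unknown sparsity level (Proposition 3 and Corollary 1).

> **What is superposition?** We call a concept *superposed* if its direction is a linear combination of the directions of the other varying concepts. We speak of *full superposition* if the varying concepts span the space and each is superposed. Almost every choice of $m>n$ directions in $\mathbb R^n$ is in full superposition.

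## 2 Problem formulation

Concepts $c\in\mathbb R^{d_c}$ generate a text $g(c)$ with embedding $z=f(g(c))\in\mathbb R^{d_z}$. The LRH states that $z=Ac$. We only ask that this hold in some unknown coordinate system.

**Assumption 1 (Linearity in unknown coordinates).** There are a matrix $A\in\mathbb R^{n\times d_c}$, a convex open set $\Omega\subseteq\mathbb R^n$ and a bijection $h:\Omega\to\mathcal Z\subseteq\mathbb R^{d_z}$ such that
$$z=h(u),\qquad u:=Ac\in\Omega .$$
Both $h$ and $h^{-1}$ are locally Lipschitz.

This covers every diffeomorphism $h$, as well as nonsmooth maps such as invertible leaky-ReLU networks. The form $h(Ac)$ is close to necessary. If $f\circ g$ is continuous with connected level sets, steering functions exist for all concepts exactly when $f\circ g=h\circ A$ with $h$ continuous and injective (Appendix A.2).

**Main goal.** From unlabelled pairs $(z,\tilde z)$, we want to recover the concept shift in each pair, together with a map that changes one concept of any embedding.

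**Key idea.** Shifting $s$ concepts moves an embedding along a curved $s$-dimensional surface. A code with only $s$ nonzero entries forces the encoder to flatten these surfaces into parallel planes. With independent concepts, the encoder can still stretch each axis nonlinearly. Under superposition it cannot, because stretching one direction would bend another.

## 3 Nonlinear Sparse Shift Autoencoders

We use the paired data of Joshi et al. (2025). A nonempty set $S$ is drawn from $p(S)$, and then a pair $(c,\tilde c)$ that agrees outside $S$. Let $\mathcal S=\{S:p(S)>0\}$, and let $V=\bigcup_{S\in\mathcal S}S=[m]$ be the varying concepts. The shift is $\delta=(\tilde c-c)_V$. We observe
$$z=h(u),\qquad \tilde z=h(\tilde u),\qquad \tilde u=u+A_S\delta_S .$$
Write $a_k$ for the columns of $A$, and put
$$U_S=\operatorname{span}\{a_k:k\in S\},\qquad U=U_V,\qquad \beta^*=\mathbb E|S| .$$
Concept $k$ is superposed when $a_k\in U_{V\setminus\{k\}}$. The two members of a pair share the coset $u+U$, which we call their *context*. If $U=\mathbb R^n$, there is only one context.

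A *model* has four parts:

- a locally Lipschitz encoder $\varphi:\mathcal Z\to\mathbb R^{n'}$;
- a locally Lipschitz decoder $\psi:\varphi(\mathcal Z)\to\mathbb R^{d_z}$;
- a dictionary $B\in\mathbb R^{n'\times K}$ with columns $b_k$;
- a code $r=r(z,\tilde z)\in\mathbb R^K$, which may be any measurable function.

It is trained by solving
$$\min\ \mathcal L:=\mathbb E\Big[\|z-\psi(\varphi(z))\|^2+\|\tilde z-\psi(\varphi(\tilde z))\|^2+\|\varphi(\tilde z)-\varphi(z)-Br\|^2\Big]\quad\text{s.t.}\quad \mathbb E\|r\|_0\le\beta^* .\tag{1}$$
The SSAE objective is the case in which $\varphi$ and $\psi$ are the identity and $r$ is linear in $\tilde z-z$.

An *exact solution* is a model with $\mathcal L=0$ that satisfies the constraint. One example is the *reference model*, with $\varphi=h^{-1}$, $\psi=h$, $B=A_V$ and $r$ a sparsest code. So for $n'\ge n$ and $K\ge m$, the minimizers of (1) are precisely the exact solutions. Throughout,
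$$F:=\varphi\circ h:\Omega\to\mathbb R^{n'}$$
is the map from true to learned coordinates.

## 4 Identifiability analysis

We first determine when the encoder undoes $h$ up to an affine map. We then determine when the dictionary and the code recover individual concepts. Both results use the following assumption.

**Assumption 2 (Continuous shifts throughout $\Omega$).** For each $S\in\mathcal S$:

1. $A_S$ is injective.
2. The law of $\delta_S$ given $S$ and $u$ has a Lebesgue density.
3. For each point of $\Omega$, there are an open neighbourhood $N\subseteq\Omega$ and a compact set $T\subset\mathbb R^S$ of positive measure such that $N+A_ST\subseteq\Omega$ and $N\times T$ lies in the support of the law of $(u,\delta_S)$ given $S$.

Condition 3 holds if $(u,\delta_S)$ has a continuous density that is positive somewhere above each $u$. It also holds if $u$ has full support in $\Omega=\mathbb R^n$ and $\delta_S$ is independent of $u$ with an arbitrary density. Concepts may be dependent, and shifts may be large, one-sided or narrowly concentrated.

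Call the family $(U_S)_{S\in\mathcal S}$ *rigid* if zero is the only symmetric bilinear map $H:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $H(\mathbb R^n,U_S)\subseteq U_S$ for all $S\in\mathcal S$. This can be checked by solving a linear system.

**Proposition 1 (Linear identifiability at any width).** *Under Assumptions 1 and 2, the following hold for all $n'$ and $K$.*

*(a) Every model with $\mathcal L=0$ has $\|r\|_0\ge|S|$ almost surely. Exact solutions have equality.*

*(b) For every exact solution there is an injective matrix $M$ such that, for each $S\in\mathcal S$, the space $MU_S$ is spanned by columns of $B$, and*
$$F(u')-F(u)\in MU_S\qquad\text{whenever }u,u'\in\Omega\text{ and }u'-u\in U_S.\tag{2}$$

*(c) If the family is rigid, then $F(u)=Mu+\mathrm{const}$ for every exact solution. If it is not rigid and $\Omega$ is bounded, some exact solution with $B=A_V$ has a non-affine $F$.*

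The proof is in Appendix A.3. Rigidity does not require the supports to separate the concepts. For example, three pairwise complementary subspaces are rigid, because $H(U_S,U_{S'})\subseteq U_S\cap U_{S'}$.

**Identifiability up to permutation and rescaling.** To recover individual concepts, we must at least be able to do so when $h$ is known. The next assumption says exactly this.

**Assumption 3 (The supports determine the dictionary).**

1. If $S\in\mathcal S$ and $k\in V\setminus S$, then $a_k\notin U_S$.
2. Suppose a list of at most $m$ vectors contains a spanning set of $U_S$ for every $S\in\mathcal S$. Then the list is $a_1,\dots,a_m$, up to order and nonzero scalars.

Any uniqueness theorem of this form for linear dictionaries can be inserted here. We record two familiar ones and prove them in Appendix A.5.

**Lemma 1.** *Assumption 3 holds in each of the following cases.*

*(I) $\bigcap_{S\in\mathcal S:\,k\in S}S=\{k\}$ for all $k\in V$, and $A_{S\cup S'}$ is injective for all $S,S'\in\mathcal S$.*

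*(II) For some $1\le s<m$, the family $\mathcal S$ contains every $s$-subset of $V$ and no larger set, and any $s+1$ columns of $A_V$ are independent.*

The intersection condition in (I) is equivalent to the sufficient support variability of the SSAE theorem. Both say that for all $j\ne k$, some support contains $k$ but not $j$. Our main result follows.

**Proposition 2 (Identifiability up to permutation).** *Suppose Assumptions 1–3 hold, and take an exact solution with $K\le m$. Then $K=m$ and*
$$B=MA_VDP$$
*for an injective matrix $M$, an invertible diagonal matrix $D$ and a permutation matrix $P$. Moreover:*

*(i) For each $k\in V$ there is a function $\tau_k(u,t)$, continuous and strictly monotone in $t$, such that*
$$F(u+ta_k)=F(u)+\tau_k(u,t)\,Ma_k\qquad\text{for }u,\,u+ta_k\in\Omega,$$
*and $(DPr)_k=\tau_k(u,\delta_k)$ almost surely.*

*(ii) If $k$ is superposed, then $\tau_k(u,t)=\lambda_kt$, where $\lambda_k\neq0$ depends only on the context.*

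*(iii) Under full superposition, $F(u)=Mu+\mathrm{const}$ and*
$$r=P^\top D^{-1}\delta\qquad\text{almost surely.}$$

*Conversely, if Assumptions 1 and 2 hold and Assumption 3 fails, then some exact solution with $K\le m$ has no factorization $B=MA_VDP$ satisfying (i).*

**Proof sketch.** A Lipschitz decoder cannot raise dimension, so almost every pair needs $|S|$ code entries, and the budget allows no more. Nearby base points share a positive-measure set of shifted endpoints. This forces them to use the same subspace of the dictionary. Differentiating $F$ at one point then turns $B$ into a solution of the linear problem, to which Assumption 3 applies. Finally, the mixed derivative of $F$ along $a_j$ and $a_k$ lies on two distinct lines, so it vanishes. If $a_k$ is a combination of the other directions, its pure second derivative vanishes too. Appendix A.4 gives the full proof.

**Consequences.**

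- The SSAE theorem is a special case (Appendix A.5).
- Neither $\beta^*$ nor $m$ has to be known. Among models with zero loss, $\beta^*$ is the least expected sparsity, and $m$ is the least width that attains it.
- In case (II), conclusion (iii) holds for almost every $A_V$ with $n=s+1$, for every $m>n$. One dimension fewer is impossible, since $U_S=\mathbb R^n$ violates Assumption 3.
- Superposition is exactly what makes $\tau_k$ linear. If $k$ is not superposed, choose a linear functional $\ell$ with $\ell(a_k)=1$ that vanishes on $U_{V\setminus\{k\}}$. For any bi-Lipschitz $\chi:\mathbb R\to\mathbb R$, the map $F(u)=u+(\chi(\ell(u))-\ell(u))a_k$ gives an exact solution with $B=A_V$.

**Extracting steering functions.** Without the LRH, adding a fixed vector to $z$ need not change a single concept. Adding one in the learned coordinates does. Under full superposition, the column $b=D_{kk}Ma_k$ of $B$ satisfies
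$$\psi\big(\varphi(z)+tb\big)=h\big(A(c+tD_{kk}e_k)\big)$$
whenever the argument of $h$ lies in $\Omega$. A given strength $t$ therefore changes concept $k$ by the same amount at every embedding.

## 5 Stability analysis

Trained models have positive loss and need not meet the budget exactly. To treat them we use quantitative forms of our assumptions.

**Assumption 4 (Boundedness).** The set $\Omega$ is bounded, and $h$ and $h^{-1}$ are Lipschitz. Given each $S\in\mathcal S$, the pair $(u,\delta_S)$ has a bounded density, which is bounded away from zero on each set $N\times T$ chosen in Assumption 2.

Call a model *$L$-bounded* if $K=m$, the columns of $B$ have unit norm, $\varphi$ and $\psi$ are $L$-Lipschitz on $\mathbb R^{d_z}$ and $\mathbb R^{n'}$, and $\|\varphi(0)\|,\|\psi(0)\|,\|r\|\le L$.

**Proposition 3 (Sharp stability).** *Suppose Assumptions 1–4 and full superposition hold. Fix $L$, $n'\ge n$, and a nonempty convex open set $\Omega_0$ whose closure lies in $\Omega$. There is a constant $C$ with the following property.*

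*Let $\varepsilon,\eta\ge0$, and let an $L$-bounded model satisfy $\mathcal L\le\varepsilon$ and $\mathbb E\|r\|_0\le\beta^*+\eta$. Then there are an injective $M$, a vector $y_0$, an invertible diagonal $D$ and a permutation matrix $P$, with $\|M^+\|,\|D\|,\|D^{-1}\|\le C$, such that*
$$\|B-MA_VDP\|+\int_{\Omega_0}\|F(u)-Mu-y_0\|\,du+\mathbb E\big[\|r-P^\top D^{-1}\delta\|\,\mathbf 1\{u,\tilde u\in\Omega_0\}\big]\le C(\eta+\varepsilon^{1/3}).\tag{3}$$
*In general, neither exponent can be increased.*

The cube root has a simple source. Discarding shift coordinates smaller than $\theta$ costs about $\theta^3$ in loss and frees about $\theta$ of the budget. The model can spend that budget on wrong codes.

The bound extends to a penalized objective on imperfect data. For a law $\mu$ on pairs and $0<\alpha\le1$, let $J_\alpha(\mu)$ be the loss in (1), computed under $\mu$, with its last term replaced by
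$$\min_{\|y\|\le L}\ \|\varphi(\tilde z)-\varphi(z)-By\|^2+\alpha\|y\|_0 .$$
We take the code $r$ to be a measurable choice of the minimizing $y$.

**Corollary 1.** *In the setting of Proposition 3, let $L$ be large enough that the reference model, with normalized columns, extends to an $L$-bounded model. Suppose that $\mu$ and the true law of $(z,\tilde z)$ are supported in the ball of radius $L$, and that their Wasserstein-1 distance is at most $\zeta$. Then every $L$-bounded minimizer of $J_\alpha(\mu)$ satisfies (3) with right-hand side $C(\sqrt\alpha+\zeta/\alpha)$.*

For instance, $\mu$ may be the empirical law of finitely many noisy pairs, and $\alpha=\zeta^{2/3}$ gives error $O(\zeta^{1/3})$. The objective does not involve $\beta^*$. Both results are proved in Appendix A.6.

**Limitations.** Like the SSAE theorem, our results concern continuous shifts and optima of an $\ell_0$ objective. We do not analyse the $\ell_1$ relaxation or a training algorithm, and we report no experiments. The constant in Proposition 3 depends on the data law and is not explicit. The nonlinear setting needs some coverage condition on the pairs and some regularity of the model beyond continuity (Appendix A.7).

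## 6 Related work

**Sparse shifts.** The data model and the expected $\ell_0$ constraint come from Joshi et al. (2025). Their proof first obtains an invertible linear map between true and learned codes, and then applies a sparsity argument of Lachapelle et al. (2023). Xu et al. (2024) use that argument for linear mixing, and for piecewise linear mixing of Gaussian latents. In our setting reconstruction alone yields no such linear map.

**Causal representation learning.** Locatello et al. (2020) identify independent latents up to coordinate-wise reparametrization, under diffeomorphic mixing and a known, fixed number of changes. Proposition 2(i) is a conclusion of that kind. What is new here is that it holds for mixing that is not injective in the concepts, where it strengthens to (ii) and (iii). Ahuja et al. (2022) obtain permutation and scaling under injective analytic mixing. They apply one finite list of perturbations at all base points, and the learner knows which perturbation produced each pair. Our shifts are unlabelled and vary from pair to pair.

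**Sparse coding and dictionary learning.** Uniqueness of overcomplete dictionaries goes back to Georgiev et al. (2005), Aharon et al. (2006) and Hillar & Sommer (2015). Case (II) of Lemma 1 is in the spirit of the first of these. Case (I) uses the conditions of Garfinkle & Hillar (2019), who also prove stability for regular uniform support families. Squires & Ravikumar (2026) and Nelson et al. (2026) give recent guarantees for sparse autoencoders. All of these dictionary results concern linear decoders. Zhou & Klindt (2026) combine nonlinear mixing with compressed sensing. Their inputs are an invertible function of all the latents, and linearity is obtained from class labels with a log-linear posterior. We need neither.

**Affine rigidity.** The principle that preserving enough families of parallel lines forces a map to be affine is classical in web geometry (Blaschke & Bol, 1938). Artstein-Avidan & Slomka (2017) treat $n+1$ directions in $\mathbb R^n$. The last step of Proposition 2 is a local form of this principle. Our contribution is to derive its hypothesis from an average sparsity budget, with unknown supports and an unknown dictionary. The rigidity condition in Proposition 1 is the vanishing of a first prolongation (Sternberg, 1964). The proofs also use Steinhaus's overlap argument for sets of positive measure and a Whitney-type estimate by second differences.

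## 7 Conclusion

Sparse shifts identify concepts without linear embeddings and without independent concept directions. Under our regularity assumptions, an unknown nonlinearity adds no obstruction beyond those of the linear dictionary problem, and superposition fixes the scale on which each concept is measured. Discrete shifts and efficient training remain open.

## Impact Statement

This work is theoretical. It may inform the design of unsupervised steering methods, but its assumptions should be checked on a given model before the guarantees are used in a safety argument.

## A Theory

### A.1 Notation

We write $\operatorname{vol}$ for Lebesgue measure, $U_\emptyset=\{0\}$, and $\Delta_vF(u)=F(u+v)-F(u)$. A sparsest code is chosen measurably by taking the first smallest feasible support in a fixed order.

Let $G$ be continuous on a convex open subset of an affine space. Its *mollification* $G_\rho$ is its convolution with a smooth even probability density supported in the ball of radius $\rho$. It is smooth on the convex set of points farther than $\rho$ from the boundary, and $G_\rho\to G$ locally uniformly as $\rho\to0$.

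We often use the following fact. If a function on such a convex set is unchanged by small steps along each vector of a spanning set, then it is locally constant, hence constant.

### A.2 Steering functions

As in Joshi et al. (2025), a steering function for concept $k$ and strength $t$ is a map that sends $f(g(c))$ to $f(g(c+te_k))$ for every $c$.

**Lemma 2.** *Let $E=f\circ g$ be continuous on $\mathbb R^{d_c}$, with connected level sets. Steering functions exist for all $k$ and $t$ if and only if $E=h\circ A$ with $A$ linear and $h$ continuous and injective.*

*Proof.* If $E=h\circ A$, use $z\mapsto h(h^{-1}(z)+ta_k)$.

Conversely, composing steering functions shows that $E(c)=E(c')$ implies $E(c+v)=E(c'+v)$ for all $v$. So $E(c)=E(c')$ exactly when $c-c'$ lies in $\Gamma=\{v:E(v)=E(0)\}$. It follows that $\Gamma$ is a subgroup of $\mathbb R^{d_c}$. It is closed and connected, hence a linear subspace. Take a surjective $A$ with kernel $\Gamma$, and $h=E\circ A^+$. ∎

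### A.3 Proof of Proposition 1 (linear identifiability)

Let $\mathcal L=0$. Then $\psi(F(u))=h(u)$ almost surely. By Assumption 2.3, $u$ has full support in $\Omega$, so the identity holds everywhere by continuity. Thus $F$ is locally Lipschitz and has the locally Lipschitz left inverse $h^{-1}\circ\psi$ on $F(\Omega)$.

**Lemma 3.** *Let $u\in\Omega$ and $S\in\mathcal S$, and let $Y$ be an affine subspace of dimension less than $|S|$. Then $\{t\in\mathbb R^S:u+A_St\in\Omega,\ F(u+A_St)\in Y\}$ is a null set.*

*Proof.* The set lies in the image of $Y\cap F(\Omega)$ under the locally Lipschitz map $y\mapsto A_S^+(h^{-1}(\psi(y))-u)$. The space $Y$ has zero $|S|$-dimensional Hausdorff measure, and locally Lipschitz maps preserve this property. ∎

**Part (a).** The columns of $B$ span only finitely many subspaces. By Lemma 3 and Assumption 2.2, almost surely $Br=F(\tilde u)-F(u)$ lies in none of those of dimension less than $|S|$. Hence $\|r\|_0\ge|S|$. If also $\mathbb E\|r\|_0\le\mathbb E|S|$, equality holds almost surely.

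**Part (b).** Fix $S$ and put $s=|S|$. Let $\mathcal W$ be the family of subspaces spanned by at most $s$ columns of $B$, and let $\Sigma$ be their union. By (a), given $S$, we have $\Delta_{A_S\delta_S}F(u)\in\Sigma$ almost surely. Since $\Sigma$ is closed and $F$ is continuous, each set $N\times T$ of Assumption 2 satisfies
$$\Delta_{A_St}F(u)\in\Sigma\qquad\text{for all }(u,t)\in N\times T.\tag{4}$$
By continuity of translation in $L^1$, there is $\rho>0$ such that $\operatorname{vol}(T\setminus(T+y))<\operatorname{vol}(T)/|\mathcal W|$ for $\|y\|<\rho$.

Fix $u\in N$. By (4), there are $W\in\mathcal W$ and $T_0\subseteq T$, with $\operatorname{vol}(T_0)\ge\operatorname{vol}(T)/|\mathcal W|$, such that $F(u+A_St)\in F(u)+W$ for $t\in T_0$.

Now let $u'=u+A_Sy\in N$ with $\|y\|<\rho$. The set $T_0\cap(T+y)$ has positive measure. For $t$ in this set, (4) applied to $(u',t-y)$ gives $F(u+A_St)\in F(u')+\Sigma$. So for some $W'\in\mathcal W$, a positive-measure set of $t$ satisfies
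$$F(u+A_St)\in(F(u)+W)\cap(F(u')+W').$$
By Lemma 3 the intersection has dimension at least $s$. The two affine spaces therefore coincide and have dimension $s$. In particular $F(u')-F(u)\in W$.

We have found, for each $u\in N$, an $s$-dimensional space $W(u)\in\mathcal W$ such that
$$\Delta_{A_Sy}F(u)\in W(u)\qquad\text{whenever }\|y\|<\rho\text{ and }u+A_Sy\in N.\tag{5}$$
By Lemma 3, no other member of $\mathcal W$ contains these increments for all small $y$. So $W(u)$ does not depend on the choice of $N$ and $T$.

Around any point of $N$, choose a ball $N'$ and $\rho'\le\rho$ such that $N'+A_Sy\subseteq N$ for $\|y\|<\rho'$. The sets
$$\{u\in N':\Delta_{A_Sy}F(u)\in W\text{ for all }\|y\|<\rho'\},\qquad W\in\mathcal W,$$
partition $N'$ into finitely many relatively closed sets. Only one of them can be nonempty. Thus $W(u)$ is locally constant, and equals a single space $W_S$ on $\Omega$.

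By (5), the projection of $F$ onto $W_S^\perp$ is locally constant on each convex set $\Omega\cap(u+U_S)$, hence constant there. So $F(u')-F(u)\in W_S$ whenever $u'-u\in U_S$.

By Rademacher's theorem, $F$ is differentiable at some point. Let $M$ be its derivative there. It is injective because $F$ has a locally Lipschitz left inverse. Differentiating along $U_S$ gives $MU_S\subseteq W_S$, and the dimensions agree. So $W_S=MU_S$ for every $S$.

**Part (c).** Suppose the family is rigid. Then $U=\mathbb R^n$. Otherwise, take a nonzero functional $\ell$ vanishing on $U$ and a vector $w\ne0$; the map $H(x,y)=\ell(x)\ell(y)w$ contradicts rigidity.

Fix $u_0\in\Omega$. By (2), the projection of $F$ onto $(M\mathbb R^n)^\perp$ is constant, so $F=F(u_0)+MG$ for a continuous $G:\Omega\to\mathbb R^n$. For $v\in U_S$ we have $\Delta_vG\in U_S$, and hence $\partial_vG_\rho\in U_S$. Differentiating again shows that the Hessian of $G_\rho$, at every point, maps $\mathbb R^n\times U_S$ into $U_S$. By rigidity it vanishes. So $G_\rho$ is affine, and so are $G$ and $F$. The linear part of $F$ is $M$.

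Conversely, let $H\ne0$ violate rigidity, and let $\Omega$ be bounded. Put $F(u)=u+\theta H(u,u)$. Then
$$F(u+v)-F(u)=v+\theta H(2u+v,v).$$
For small $\theta>0$, this shows that $F$ is bi-Lipschitz on $\Omega$, and the increment lies in $U_S$ when $v\in U_S$. Take $\varphi=F\circ h^{-1}$, $\psi=h\circ F^{-1}$, $B=A_V$ and a sparsest code. This is an exact solution, and $F$ is not affine. ∎

### A.4 Proof of Proposition 2 (permutation identifiability)

**Step 1: two consequences of Assumption 3.** No two columns of $A_V$ are parallel. Indeed, if $a_j$ were parallel to $a_k$ and $k\in S\in\mathcal S$, Assumption 3.1 would give $j\in S$, contradicting the injectivity of $A_S$. Next,
$$\bigcap_{S\in\mathcal S:\,k\in S}U_S=\mathbb Ra_k.\tag{6}$$
Suppose instead that the intersection contains some $v\notin\mathbb Ra_k$. Replace $a_k$ by $a_k+\theta v$. For small $\theta$, the new list still contains a basis of each $U_S$. For all but finitely many $\theta$, the new vector is parallel to no $a_j$. This contradicts Assumption 3.2.

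**Step 2: the dictionary.** Take $M$ from the proof of Proposition 1(b). The preimages under $M$ of those columns of $B$ that lie in its range form a list of at most $m$ vectors. This list contains a spanning set of each $U_S$. Assumption 3.2 gives $K=m$ and $B=MA_VDP$. From now on we replace $(B,r)$ by $(MA_V,DPr)$.

**Step 3: the support of the code.** Let $I=\operatorname{supp}r$. Almost surely $|I|=|S|$, and by (2),
$$F(\tilde u)-F(u)\in M(U_I\cap U_S).$$
There are finitely many possible sets $I$. So Lemma 3 and Assumption 2.2 give $\dim(U_I\cap U_S)\ge|S|$ almost surely. Hence $U_I=U_S$, and $I=S$ by Assumption 3.1.

**Step 4: reduction to one context.** Fix $u_0\in\Omega$ and let $\Omega'=\Omega\cap(u_0+U)$. By (2), the projection of $F$ onto $(MU)^\perp$ is constant on $\Omega'$. So $F=F(u_0)+MG$ there, with $G:\Omega'\to U$ continuous and injective. By (2) and (6),
$$G(u+ta_k)-G(u)\in\mathbb Ra_k.\tag{7}$$
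By Step 3, for almost every pair, $r$ vanishes outside $S$, and $r_S$ is the coordinate vector of $G(\tilde u)-G(u)$ in the basis $A_S$. Here $G$ is the map for the context of that pair. The next two steps compute these coordinates deterministically, in every context.

**Step 5: superposed concepts.** Mollify $G$ within $u_0+U$, and write $\partial_k$ for the derivative along $a_k$. By (7), $\partial_kG_\rho\in\mathbb Ra_k$. So for $j\ne k$,
$$\partial_j\partial_kG_\rho\in\mathbb Ra_j\cap\mathbb Ra_k=\{0\}.$$
If $k$ is superposed, the vectors $a_j$ with $j\neq k$ span $U$. Then $\partial_kG_\rho$ is a constant $\lambda_{k,\rho}a_k$. Integrating along a fixed short segment shows that $\lambda_{k,\rho}$ has a limit $\lambda_k$ as $\rho\to0$. Therefore
$$G(u+ta_k)-G(u)=\lambda_kt\,a_k,$$
and $\lambda_k\ne0$ because $G$ is injective. For a pair in $\Omega'$ and small $\rho$,
$$G_\rho(\tilde u)-G_\rho(u)=\sum_{j\in S}\delta_j\int_0^1\partial_jG_\rho(u+\theta A_S\delta_S)\,d\theta .$$
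The $j$-th term lies in $\mathbb Ra_j$. So if $k\in S$, the coordinate along $a_k$ is $\lambda_{k,\rho}\delta_k$. Letting $\rho\to0$ gives $r_k=\lambda_k\delta_k$, which also holds for $k\notin S$. This proves (ii), and (i) for superposed $k$.

**Step 6: other concepts.** Suppose $k$ is not superposed. Let $\ell$ be a linear functional with $\ell(a_k)=1$ that vanishes on $U_{V\setminus\{k\}}$. By (7), $\ell\circ G$ is unchanged by steps along $a_j$ for $j\ne k$. It is therefore constant on each level set of $\ell$ in $\Omega'$. Thus $\ell\circ G=\chi\circ\ell$ for a function $\chi$ on the interval $\ell(\Omega')$. Put
$$\tau_k(u,t)=\chi(\ell(u)+t)-\chi(\ell(u)).$$
By (7), $G(u+ta_k)-G(u)=\tau_k(u,t)a_k$. So $\chi$ is continuous and locally injective, hence strictly monotone. Applying $\ell$ to $A_Vr=G(\tilde u)-G(u)$ gives $r_k=\tau_k(u,\delta_k)$. This completes (i).

**Step 7: full superposition.** There is one context, and $F(u+ta_k)-F(u)=\lambda_ktMa_k$ for every $k$. Since $M$ is the derivative of $F$ at a point, every $\lambda_k$ equals $1$. So $F(u)-Mu$ is constant and $r=\delta$. Undoing the replacement made in Step 2 gives (iii).

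**The converse.** Take $\varphi=h^{-1}$ and $\psi=h$, so that $F$ is the identity.

If Assumption 3.2 fails, let $B$ be a list that violates it, with a sparsest code. This is an exact solution. Conclusion (i) would force $Ma_k\in\mathbb Ra_k$ for all $k$. Then $B=MA_VDP$ would be $A_V$ up to order and scalars, a contradiction.

If Assumption 3.1 fails, basis exchange gives $S\in\mathcal S$ and $I\ne S$ with $|I|=|S|$ and $U_I=U_S$. Take $B=A_V$ and sparsest codes. By Proposition 1(a), almost every pair with support $S$ has one sparsest code with support $S$ and another with support $I$. Whenever both are available, choose between them according to whether $\|\tilde u-u\|$ exceeds its median given $S$. Both choices have positive probability. So $\operatorname{supp}r$ is not a function of $S$, contrary to (i). ∎

### A.5 Dictionaries satisfying Assumption 3

**Proof of Lemma 1, case (I).** For $k\notin S$, choose $S'\in\mathcal S$ containing $k$. Injectivity of $A_{S\cup S'}$ gives $a_k\notin U_S$.

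Take a list as in Assumption 3.2. Each member $b$ that lies in some $U_S$ has a lift $y\in\mathbb R^m$, supported in $S$, with $A_Vy=b$. The lift does not depend on $S$, because $A_{S\cup S'}$ is injective. Each coordinate subspace $\mathbb R^S$ with $S\in\mathcal S$ is spanned by lifts, so the lifts span $\mathbb R^m$. There are at most $m$ of them, so they form a basis. An intersection of spans of subsets of a basis is again such a span. Since $\bigcap_{S\ni k}\mathbb R^S=\mathbb Re_k$, each $e_k$ is proportional to a lift, as required.

**Case (II).** Assumption 3.1 is immediate. We claim that a nonzero vector $v$ lies in at most $\binom{m-1}{s-1}$ of the spaces $U_S$ with $|S|=s$, with equality only if $v$ is parallel to a column.

The claim is clear for $s=1$. For $m=s+1$ the columns are independent, and a combination with $p$ nonzero coefficients lies in exactly $s+1-p$ of the spaces. Now let $s\ge2$ and $m\ge s+2$, and induct on $m$. A vector parallel to a column lies in exactly $\binom{m-1}{s-1}$ spaces. Let $v$ be any other nonzero vector.

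- By induction, $v$ lies in fewer than $\binom{m-2}{s-1}$ spaces with $m\notin S$.
- Modulo $a_m$, the vector $v$ is nonzero, and any $s$ of the remaining columns are independent. By induction, $v$ lies in at most $\binom{m-2}{s-2}$ spaces with $m\in S$.

Adding the two counts proves the claim.

Take a list as in Assumption 3.2. The $\binom ms$ spaces $U_S$ are distinct, and each has a basis in the list. So the list has $m$ members, and its $s$-subsets correspond bijectively to these spaces. Each member then lies in at least $\binom{m-1}{s-1}$ spaces, so it is parallel to a column. No two members are parallel, since the $s$-subsets are bases of distinct spaces. ∎

**Deriving the SSAE theorem.** That theorem assumes the LRH, an injective $A_V$, sufficient support variability, and a density for $\delta_S$ given $S$. As in its proof, the encoder $r$ and decoder $q$ are linear, of width $m$. Every optimum has zero loss, since $(A_V^+,A_V)$ is feasible.

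The objective depends only on the law of $\delta$, and pairs with $\delta=0$ play no role. We may therefore assume that $z=A_Vu$ and $\tilde z=A_V(u+\delta)$, with $u\in\mathbb R^m$ standard Gaussian and independent of $(S,\delta)$. Assumptions 1–3 then hold with $\Omega=\mathbb R^m$, $h(u)=A_Vu$ and concept directions $e_k$. Take $\varphi$ and $\psi$ to be the identity and $B=q$, so that $F(u)=A_Vu$. By Proposition 2(i), $q=A_VDP$ for some invertible diagonal $D$ and permutation matrix $P$. Zero loss then gives $r=P^\top D^{-1}A_V^+$ on the range of $A_V$.

### A.6 Proofs of Proposition 3 and Corollary 1 (stability)

Put $\gamma=\eta+\varepsilon^{1/3}$ and $e=\|F(\tilde u)-F(u)-Br\|$, so that $\mathbb Ee^2\le\varepsilon$. Constants $C$ may change from line to line.

**Step 1: the code usually has the right size.** Let $e'=\|\tilde z-\psi(F(u)+Br)\|$. Then $e'\le\|\tilde z-\psi(\varphi(\tilde z))\|+Le$, so $\mathbb E(e')^2\le C\varepsilon$.

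Fix $S$, $u$ and $0<\theta\le1$, and put $s=|S|$. The vectors $y$ with $\|y\|\le L$ and $\|y\|_0<s$ can be covered by $C\theta^{1-s}$ balls of radius $\theta$. So if $\|r\|_0<s$ and $e'\le\theta$, then $\tilde z$ lies in one of $C\theta^{1-s}$ balls of radius $C\theta$ that do not depend on $\delta_S$. Since $h^{-1}$ is Lipschitz, each ball corresponds to a set of $\delta_S$ of volume at most $C\theta^s$. The density bound and Markov's inequality give
$$\mathbb P(\|r\|_0<|S|)\le C(\theta+\varepsilon/\theta^2).$$
Optimizing over $\theta$,
$$\mathbb P(\|r\|_0<|S|)\le C\varepsilon^{1/3}.\tag{8}$$
Also, $\|r\|_0-|S|\ge\mathbf 1\{\|r\|_0>|S|\}-m\mathbf 1\{\|r\|_0<|S|\}$. Taking expectations,
$$\mathbb P(\|r\|_0>|S|)\le C\gamma.\tag{9}$$
Both bounds hold uniformly over $L$-bounded models.

**Step 2: passing to a limit.** Suppose that (3) is false. Then for each integer $j\ge1$, some model violates the statement with $C=j$. The left side of (3) is uniformly bounded for the choice $D=P=\mathrm{Id}$, $y_0=0$ and $M$ the coordinate inclusion. Hence $\gamma_j\to0$. We obtain a contradiction by proving (3), with a constant independent of $j$, for all large $j$ in a subsequence.

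By the Arzelà–Ascoli theorem, we may assume that $\varphi_j$ and $\psi_j$ converge locally uniformly, that $B_j\to B^\infty$, and that $\sum_j\varepsilon_j<\infty$. The three residuals in (1) then tend to zero almost surely.

For almost every pair, choose a further subsequence along which $\|r_j\|_0$ equals its lower limit and the bounded vectors $r_j$ converge. Their limit is a code for that pair in the limiting model, with at most $\liminf_j\|r_j\|_0$ nonzero entries. By Fatou's lemma, the limiting model with a sparsest code is an exact solution.

Apply Proposition 2(iii) and relabel the columns. Then $F_j$ converges uniformly on $\Omega$ to an affine map with injective linear part $M_\infty$, and $M_\infty a_k=\lambda_k^\infty b_k^\infty$ with $\lambda^\infty_k\neq0$. We now drop the index $j$ and take it large. Constants may depend on the limit but not on $j$.

**Step 3: first differences.** Let $Q_S$ be the orthogonal projection onto $(\operatorname{span}B_S)^\perp$. Fix an open set $\Omega_1\supset\overline{\Omega_0}$ whose closure lies in $\Omega$. We show that for all $v\in U_S$ in a fixed neighbourhood of $0$,
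$$\|Q_S\Delta_vF\|_{L^1(\Omega_1)}\le C\gamma.\tag{10}$$

Call a set $I\subseteq V$ *wrong* if $I\ne S$ and $|I|\le|S|$. For a wrong $I$, Assumption 3.1 implies that $\{t:A_St\in U_I\}$ is a proper subspace of $\mathbb R^S$. Take a set $N\times T$ from Assumption 2, and shrink $T$ to a compact set of positive measure that avoids these subspaces.

Uniformly on $N\times T$, we have $e=\|M_\infty A_St-B^\infty r\|+o(1)$. If $r$ has support $I$, then $B^\infty r\in M_\infty U_I$. So a code with wrong support has $e$ bounded below by a positive constant. A code with support $S$ satisfies $\|Q_S\Delta_{A_St}F(u)\|\le e$. Since $F$ is bounded, in every case
$$\|Q_S\Delta_{A_St}F(u)\|\le C\big(e+\mathbf 1\{\|r\|_0>|S|\}\big)\qquad\text{on }N\times T.$$
The lower bound on the density, (9), and $\mathbb Ee\le\sqrt\varepsilon\le\gamma$ now give
$$\int_{N\times T}\|Q_S\Delta_{A_St}F(u)\|\,du\,dt\le C\gamma .$$

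Let $N'$ be a ball whose closure lies in $N$. For small $y$, we have $N'+A_Sy\subseteq N$ and $\operatorname{vol}(T\cap(T+y))\ge\operatorname{vol}(T)/2$. Apply $Q_S$ to the identity
$$\Delta_{A_Sy}F(u)=\Delta_{A_St}F(u)-\Delta_{A_S(t-y)}F(u+A_Sy),$$
take norms, and integrate over $u\in N'$ and $t\in T\cap(T+y)$. This gives $\|Q_S\Delta_{A_Sy}F\|_{L^1(N')}\le C\gamma$. Finitely many such balls cover $\overline{\Omega_1}$, which proves (10).

**Step 4: second differences.** Let $Q_k$ be the orthogonal projection onto $b_k^\perp$. The positive semidefinite matrix $\sum_{S\ni k}Q_S$ annihilates $b_k$. By (6), it converges to a matrix whose kernel is exactly $\mathbb Rb_k^\infty$. Its second smallest eigenvalue is therefore bounded below. Similarly, for $i\ne k$, the matrix $Q_i+Q_k$ converges to a positive definite one. So for all $w$,
$$\|Q_kw\|\le C\sum_{S\ni k}\|Q_Sw\|,\qquad \|w\|\le C(\|Q_iw\|+\|Q_kw\|).$$
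The first inequality and (10) give, for small scalars $t$,
$$\|Q_k\Delta_{ta_k}F\|_{L^1(\Omega_1)}\le C\gamma.\tag{11}$$
Difference operators commute, so the second inequality gives, pointwise,
$$\|\Delta_{t'a_i}\Delta_{ta_k}F\|\le C\big(\|\Delta_{ta_k}Q_i\Delta_{t'a_i}F\|+\|\Delta_{t'a_i}Q_k\Delta_{ta_k}F\|\big).$$
By (11), for small $t$ and $t'$, the left side has $L^1$ norm at most $C\gamma$ on every small translate of $\Omega_0$.

Let $v\in\mathbb R^n$ be small. Telescope $\Delta_v$ into translates of operators $\Delta_{ta_k}$ with small $t$. For each $k$, telescope $\Delta_{-v}$ into translates of operators $\Delta_{t'a_i}$ with $i\ne k$ and small $t'$. This is possible by full superposition. We obtain a fixed $\rho>0$ such that
$$\|\Delta_v\Delta_{-v}F\|_{L^1(\Omega_0)}\le C\gamma\qquad\text{for }\|v\|\le\rho .$$
Let $\omega$ be the mollifying density at this radius. Its second derivatives are even and have integral zero. Hence
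$$F_\rho-F=-\tfrac12\int\Delta_v\Delta_{-v}F\ \omega(v)\,dv,\qquad \nabla^2F_\rho=-\tfrac12\int\Delta_v\Delta_{-v}F\otimes\nabla^2\omega(v)\,dv .$$
Both have norm at most $C\gamma$ in $L^1(\Omega_0)$. Apply the Poincaré inequality on the bounded convex set $\Omega_0$ twice, first to $\nabla F_\rho$ and then to $F_\rho$ minus its average linear part. This gives $M$ and $y_0$ such that
$$R(u):=\|F(u)-Mu-y_0\|\qquad\text{satisfies}\qquad\int_{\Omega_0}R\le C\gamma.\tag{12}$$

**Step 5: the dictionary.** By (12) and Step 2, $M\to M_\infty$. So $M$ is injective and $\|M^+\|\le C$. Fix a small $t\ne0$ and a ball that lies in $\Omega_0$ together with its translates by the vectors $ta_k$. On this ball,
$$|t|\,\|Q_kMa_k\|\le\|Q_k\Delta_{ta_k}F(u)\|+R(u)+R(u+ta_k).$$
Integrating and using (11) and (12) gives $\|Ma_k-\lambda_kb_k\|\le C\gamma$, where $\lambda_k:=\langle Ma_k,b_k\rangle\to\lambda_k^\infty\ne0$. Put $D=\operatorname{diag}(1/\lambda_k)$. Then $\|D\|,\|D^{-1}\|\le C$ and $\|B-MA_VD\|\le C\gamma$.

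**Step 6: the code.** In this step, all expectations and probabilities are restricted to the event $\mathcal G=\{u,\tilde u\in\Omega_0\}$. On this event,
$$\|A_VDr-A_S\delta_S\|\le C\big(e+\gamma+R(u)+R(\tilde u)\big).\tag{13}$$
Given $S$, the change of variables $(u,\delta_S)\mapsto(\tilde u,\delta_S)$ has unit Jacobian, so both pairs have bounded densities on bounded sets. The right side of (13) therefore has expectation at most $C\gamma$.

When $\operatorname{supp}r=S$, injectivity of $A_S$ bounds $\|r-D^{-1}\delta\|$ by a constant times the right side of (13). In all other cases this error is bounded by a constant. By (9), it remains to show that each wrong support $I$ has probability at most $C\gamma$.

Put $d=\operatorname{dist}(A_S\delta_S,U_I)$. Within the bounded range of $\delta_S$, the set $\{d\le\theta\}$ has volume at most $C\theta$. If $\operatorname{supp}r=I$, then by (13) one of the following four events occurs.

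- $d\le Ce$. This has probability at most $C(\theta+\varepsilon/\theta^2)$ for every $\theta>0$, hence at most $C\varepsilon^{1/3}$.
- $d\le C\gamma$. This has probability at most $C\gamma$.
- $d\le CR(u)$. Integrating over $\delta_S$ first bounds its probability by $C\int_{\Omega_0}R\le C\gamma$.
- $d\le CR(\tilde u)$. The same argument applies in the variables $(\tilde u,\delta_S)$.

This proves (3) with a constant independent of $j$, which is the required contradiction.

**Step 7: sharpness.** Normalize $\|a_k\|=1$ and let $L$ be large. Given $S$, let $(u,\delta_S)$ be uniform on $\{(u,t):u,\,u+A_St\in\Omega\}$. Then $\mathbb P(\mathcal G\mid S)>0$ for each $S$. For small $\theta$, the probability $\mathbb P(0<|\delta_1|\le\theta)$ lies between $\kappa\theta$ and $C\theta$, for some $\kappa>0$.

By Step 3 of Appendix A.4, the code of the reference model is $\delta$ almost surely. We change only the code. Let $w$ be a unit vector in $\ker A_V$. Let $\mathcal E\subseteq\mathcal G$ be an event of small probability $p$ that is determined by the pair. The code
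$$r_1=\delta+w\mathbf 1_{\mathcal E}$$
satisfies the hypotheses with $\varepsilon=0$ and $\eta=mp$.

The map $Y\mapsto\mathbb E[\|Y\delta\|\mathbf 1_{\mathcal G}]$ is a norm on $m\times m$ matrices, so it is at least $\kappa'\|Y\|$ for some $\kappa'>0$. For any matrix $X$, split $\mathcal G$ into $\mathcal E$ and its complement and use that $\delta$ is bounded. For small $p$ this gives
$$\mathbb E\big[\|r_1-X\delta\|\mathbf 1_{\mathcal G}\big]\ge p+(\kappa'-Cp)\|\mathrm{Id}-X\|\ge p .$$
So the error is at least $\eta/m$.

Next put $\theta=mp/\kappa$ and
$$r_2=r_1-\delta_1e_1\mathbf 1\{|\delta_1|\le\theta\}.$$
This code satisfies the hypotheses with $\eta=0$ and $\varepsilon=Cp^3$. Since $\mathbb E\|r_2-r_1\|\le Cp^2$, its error is at least $p/2$ for small $p$. That is a constant multiple of $\varepsilon^{1/3}$. ∎

**Proof of Corollary 1.** On the ball of radius $L$, the integrand of $J_\alpha$ is a minimum of functions that are $C$-Lipschitz in $(z,\tilde z)$, uniformly over $\alpha$ and over $L$-bounded models. Replacing $\mu$ by the true law therefore changes $J_\alpha$ by at most $C\zeta$.

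Let $\varepsilon$ be the true loss $\mathcal L$ of a minimizer. Comparison with the reference model gives
$$\varepsilon+\alpha(\mathbb E\|r\|_0-\beta^*)\le C\zeta .$$
So we may take $\eta=C\zeta/\alpha$. By (8), $\mathbb E\|r\|_0-\beta^*\ge-C\varepsilon^{1/3}$, and hence $\varepsilon\le C\zeta+C\alpha\varepsilon^{1/3}$. It follows that $\varepsilon^{1/3}\le C(\zeta^{1/3}+\sqrt\alpha)$. Finally,
$$\zeta^{1/3}=(\sqrt\alpha)^{2/3}(\zeta/\alpha)^{1/3}\le\sqrt\alpha+\zeta/\alpha,$$
and Proposition 3 gives the claim. ∎

### A.7 Coverage and regularity cannot be dropped

**Coverage.** Let $\Omega=\mathbb R^n$, with full superposition. Suppose each pair lies entirely in $\{\|u\|\le1\}$ or entirely in $\{\|u\|\ge2\}$, and that both cases have positive probability. Take a radial bi-Lipschitz map $F$ equal to $u$ on the first region and to $2u$ on the second. With $B=A_V$, it gives an exact solution whose code is $\delta$ on one region and $2\delta$ on the other. So Proposition 2(iii) fails without Assumption 2.3.

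**Regularity.** Let $\Omega=(0,1)^2$, with $A$ and $h$ the identity. Draw $u$ uniformly, choose $S$ uniformly from $\{1\},\{2\},\{1,2\}$, and resample the coordinates in $S$. Assumptions 1–3 hold, and $\beta^*=4/3$.

Take a Cantor set in $\Omega$ of area at least $0.9$. Every homeomorphism between two planar Cantor sets extends to a homeomorphism of the plane (Moise, 1977, Chapter 13). So some homeomorphism $\varphi$ of the plane maps this set into the horizontal axis. Put $\psi=\varphi^{-1}$, $B=\mathrm{Id}$ and $r=\varphi(\tilde z)-\varphi(z)$.

The loss is zero. With probability at least $0.8$, both points lie in the Cantor set and the second coordinate of $r$ vanishes. Hence $\mathbb E\|r\|_0\le1.2<\beta^*$. Each concept changes with probability $2/3$, so that coordinate tracks neither concept. Propositions 1 and 2 therefore fail for autoencoders that are merely continuous.
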